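# The Growth of Quasi-Convex Composite Multiclass Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how slowly a loss can grow when all of its conditional risks are quasi-convex. We consider continuous strictly proper composite losses whose link is a homeomorphism onto $\mathbb{R}^{n-1}$, and measure growth by the largest loss on a ball of radius $R$. For $n=2$ classes quasi-convexity is automatic, and the loss can be bounded. For $n\ge3$ we show that a quasi-convex loss of this kind is never bounded. If it is coercive or symmetric in the classes, it grows at least like $R^{1-2/n}$. Among regularly varying losses, those with a non-degenerate homogeneous limit at infinity, the least possible exponent is exactly
$$\gamma_n=\left(\frac{\pi}{2\arccos\left(-\frac{1}{n-1}\right)}\right)^2 .$$
This equals $9/16$ for three classes and $1-\frac{4}{\pi n}+O(n^{-2})$ in general. We construct a smooth symmetric loss that attains it. For coercive or symmetric losses, relaxing convexity to quasi-convexity therefore lowers the least growth exponent from $1$ only to $1-\Theta(1/n)$.

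**Keywords:** Proper losses, Multiclass losses, Link functions, Quasi-convexity, Bounded losses, Robustness, Regular variation

## 1. Introduction

A loss should be easy to minimise, and it should tolerate bad data. These demands conflict. A non-constant convex loss on a vector space grows at least linearly, so a few mislabelled points far from the decision boundary can dominate the risk.

For binary problems there is a familiar compromise. One composes a bounded proper loss with a link onto the real line. The result is not convex, but each conditional risk is still unimodal. This paper determines how much of that compromise survives with more classes.

The multiclass form of unimodality is *quasi-convexity*: for every label distribution, the conditional risk has convex sublevel sets. This is a weak demand. It is already necessary if the risk of a linear model is to be unimodal along lines when the data consist of a single instance with a random label. We allow any continuous strictly proper loss and any homeomorphic link onto $\mathbb{R}^{n-1}$, and ask for the slowest growth compatible with quasi-convexity.

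For $n\ge 3$ no such pair gives a bounded quasi-convex loss. Sublinear growth is possible, but for coercive or symmetric losses the exponent must approach $1$ as $n$ increases. Table 1 gives the bounds. One construction shows that the last row is exact and that neither of the other rows can be raised above it.

| Assumption | Lower bound on exponent | $n=3$ | $n=4$ | $n=10$ | $n=100$ |
|---|---|---|---|---|---|
| Coercive | $1-2/n$ | 0.333 | 0.500 | 0.800 | 0.980 |
| Symmetric | $1/\log_2\frac{2(n-1)}{n-2}$ | 0.500 | 0.631 | 0.855 | 0.986 |
| Regularly varying | $\gamma_n$ (attained) | 0.5625 | 0.676 | 0.872 | 0.987 |

Table 1: Growth exponents of quasi-convex losses satisfying Definition 1.

### 1.1 Previous Work

Williamson, Vernet and Reid (2016) developed the proper composite representation of multiclass losses, and proposed varying the link to obtain properties such as convexity or robustness. Their Proposition 17 asserts that continuous proper losses are quasi-convex. In their Section 6.3 they note that this need not carry over to composite losses. We show that for a bounded continuous strictly proper loss with $n\ge3$, quasi-convexity fails under *every* homeomorphic link onto $\mathbb{R}^{n-1}$. We do not use their Proposition 17, which is false for $n=3$ (see §3.2).

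Long and Servedio (2010) showed that boosting with convex potentials is sensitive to label noise. Bounded alternatives include the binary Savage loss (Masnadi-Shirazi and Vasconcelos, 2008), the bi-tempered loss (Amid et al., 2019) and normalised losses (Ma et al., 2020). Sypherd et al. (2022) studied a binary family that trades convexity for quasi-convexity. The linear lower bound for convex losses is elementary. We know of no earlier lower bound on growth when convexity is replaced by quasi-convexity.

In vector optimisation, our condition is known as $*$-quasi-convexity and is equivalent to natural quasi-convexity (Tanaka, 1994; Kuroiwa, 1996). The closest precedent for our results is the theorem of Debreu and Koopmans (1982). It says that if a sum of non-constant functions of *separate* variables is quasi-convex on a product of open convex sets, then all but at most one summand is convex; see also Crouzeix and Lindberg (1986). Ararat et al. (2022) used this to show that natural quasi-convexity and convexity coincide for conditional risk measures under locality and continuity assumptions.

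Partial losses share their variables, so these results do not apply here. Their conclusion also fails: in the examples of §6 no partial loss is convex.

### 1.2 Outline

We fix definitions in §2 and rule out bounded losses in §3. In §4 we prove lower bounds for coercive and symmetric losses, and in §5 the sharp bound for regularly varying ones. In §6 we give a design criterion and use it to build an extremal loss. We conclude in §7. Two technical proofs are in Appendix A.

## 2. Formal Setup

Let $[n]=\{1,\dots,n\}$, let $\Delta^n$ be the probability simplex in $\mathbb{R}^n$, and let $\mathring\Delta^n$ be its relative interior. We write $e_i$ for the standard basis vectors, $\mathbb 1$ for their sum, and $|\cdot|$ for the Euclidean norm. Predictions lie in
$$\mathcal V:=\{v\in\mathbb{R}^n:\ \mathbb 1\cdot v=0\}\cong\mathbb{R}^{n-1}.$$
A loss $\lambda:\mathring\Delta^n\to\mathbb{R}^n_+$ is *strictly proper* if $p\cdot\lambda(p)<p\cdot\lambda(q)$ whenever $p\ne q$.

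**Definition 1** *A loss $\ell:\mathcal V\to\mathbb{R}^n_+$ is an* unconstrained composite loss *if $\ell=\lambda\circ\psi^{-1}$, where $\lambda$ is continuous and strictly proper, and $\psi$ is a homeomorphism from $\mathring\Delta^n$ onto $\mathcal V$.*

A loss $\ell$ is *quasi-convex* if $v\mapsto p\cdot\ell(v)$ has convex sublevel sets for all $p\in\Delta^n$, or equivalently for all $p\in\mathbb{R}^n_+$. Its *growth function* is
$$\Gamma(R):=\max_{|v|\le R}\ \max_{i\in[n]}\ \ell_i(v).$$
We write $\Gamma(R)\gtrsim R^\gamma$ if $\Gamma(R)\ge cR^\gamma$ for all large $R$, where $c>0$ may depend on the loss.

**Definition 2** *A continuous loss $\ell:\mathcal V\to\mathbb{R}^n_+$ is*

1. coercive *if $|\ell(v)|\to\infty$ as $|v|\to\infty$;*
2. symmetric *if $\ell(Pv)=P\ell(v)$ for every permutation matrix $P$;*
3. regularly varying with index $\gamma>0$ *if $\ell(Rv)/\Gamma(R)$ converges locally uniformly, as $R\to\infty$, to a function $m$ with $m(tv)=t^\gamma m(v)$ for $t\ge0$ and $m(v)\ne0$ for $v\neq0$.*

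For an unconstrained composite loss, coercivity depends only on $\lambda$. It says that $|\lambda(q)|\to\infty$ at the boundary of the simplex, as happens for log loss. Regular variation implies $\Gamma(2R)/\Gamma(R)\to2^\gamma$. Hence it implies $\Gamma(R)=R^{\gamma+o(1)}$ and coercivity.

We use two standard facts (Rockafellar, 1970, Theorems 8.3 and 8.4). An unbounded closed convex set contains a ray. A closed convex set containing a ray in direction $w$ contains the ray in that direction from each of its points.

**Lemma 3** *Suppose $\ell$ is an unconstrained composite loss. Then $\ell$ is injective. For $p\in\Delta^n$, a point $v$ minimises $p\cdot\ell$ if and only if $p=\psi^{-1}(v)$. In particular, there is no minimiser when $p$ lies on the boundary.*

**Proof** Injectivity and the "if" part follow from strict properness. Suppose $q:=\psi^{-1}(v)\ne p$. Put $\bar q=(p+q)/2$ and $\delta=\lambda(\bar q)-\lambda(q)$. Then $\bar q\cdot\delta<0<q\cdot\delta$, so $p\cdot\delta=2\bar q\cdot\delta-q\cdot\delta<0$. ∎

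The first step of the next proof is the known equivalence with natural quasi-convexity.

**Lemma 4** *Suppose $\ell$ is quasi-convex and $M\in\mathbb{R}$. Then the loss with components $(\ell_i-M)_+$ is quasi-convex.*

**Proof** Let $v$ lie on the segment $[x,y]$. By the bilinear minimax theorem,
$$\min_{t\in[0,1]}\max_{p\in\Delta^n}p\cdot\big(\ell(v)-t\ell(x)-(1-t)\ell(y)\big)=\max_{p\in\Delta^n}\big(p\cdot\ell(v)-\max\{p\cdot\ell(x),p\cdot\ell(y)\}\big)\le0 .$$
Thus $\ell(v)\le t\ell(x)+(1-t)\ell(y)$ coordinatewise for some $t$. This inequality is preserved by the convex nondecreasing map $a\mapsto(a-M)_+$, and it implies quasi-convexity. ∎

## 3. Bounded Losses

### 3.1 The Binary Case

When $n=2$, the conditional risk of a proper loss is monotone on either side of the true probability (Williamson et al., 2016, Proposition 7). A homeomorphism between intervals is monotone, so every unconstrained composite loss is quasi-convex. For example, square loss with the logit link gives, up to scaling, the bounded Savage loss
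$$\ell(v)=\big((1+e^{v})^{-2},\ (1+e^{-v})^{-2}\big),\qquad v\in\mathbb{R}.$$

### 3.2 The Multiclass Case

With three classes, properness no longer gives quasi-convexity even on the simplex. The loss $\lambda_i(q)=1+2\sum_jq_j^3-3q_i^2$ is continuous and strictly proper. Under $p=(\frac12,\frac12,0)$, its risk is $\frac{228}{128}$ at both $(\frac14,0,\frac34)$ and $(0,\frac14,\frac34)$, but $\frac{231}{128}$ at their midpoint.

For bounded unconstrained composite losses, the failure is universal.

**Proposition 5** *Suppose $n\ge3$. No quasi-convex unconstrained composite loss is bounded.*

**Proof** Suppose $\ell$ is such a loss and is bounded. Let $b$ be a point of largest norm in the closure $K$ of $\ell(\mathcal V)$. Then $b\cdot x\le|b|^2$ on $K$, with equality only at $x=b$. After a translation of $\mathcal V$ we may assume $\ell(0)\ne b$. Put $f=b\cdot\ell$ and
$$C=\Big\{u\in\mathcal V:\ \sup_{t\ge0}f(tu)<|b|^2\Big\}.$$
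By quasi-convexity, $C$ is a convex cone. If it contained a basis and its negatives, then $\sup_{\mathcal V}f<|b|^2$, contradicting $b\in K$. So $C\neq\mathcal V$, and there is a nonzero $\theta\in\mathcal V$ with $\theta\cdot u\le0$ on $C$.

Let $\theta\cdot u>0$. The function $t\mapsto f(tu)$ has supremum $|b|^2$ on $[0,\infty)$, and is nondecreasing once it exceeds $f(0)$. Hence $f(tu)\to|b|^2$, and so $\ell(tu)\to b$. For any $v$, the point $(1-\frac1t)v+u$ lies on the segment $[v,tu]$. Letting $t\to\infty$ gives
$$p\cdot\ell(v+u)\le\max\{p\cdot\ell(v),\ p\cdot b\},\qquad p\in\Delta^n. \tag{1}$$
By continuity, (1) also holds when $\theta\cdot u=0$.

Write $b=\lim\lambda(q_k)$ with $q_k\to p^*\in\Delta^n$. Properness gives $p^*\cdot b\le p^*\cdot\ell(v)$ for all $v$. By Lemma 3, equality holds for at most one $v$. Since $\dim\mathcal V\ge2$, we can choose distinct $x,y$ with $\theta\cdot x=\theta\cdot y$ at which the inequality is strict. It remains strict for all $p\in\Delta^n$ near $p^*$.

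For these $p$, applying (1) in both directions gives $p\cdot\ell(x)=p\cdot\ell(y)$. They span $\mathbb{R}^n$, so $\ell(x)=\ell(y)$. This contradicts injectivity. ∎

**Corollary 6** *Suppose $n\ge3$. Every symmetric quasi-convex unconstrained composite loss is coercive.*

**Proof** Otherwise $\sum_i\ell_i$ has an unbounded sublevel set, and so is bounded on a ray $\mathbb{R}_+u$ with $u\neq0$. By symmetry and quasi-convexity, it is bounded on the convex cone generated by the permutations of $u$. These vectors span $\mathcal V$ and sum to zero, so the cone is $\mathcal V$. This contradicts Proposition 5. ∎

Proposition 5 needs the full prediction space, since square loss on the simplex is bounded and convex. It also needs the composite representation. For unit vectors $w_i$, the bounded loss $\ell_i(v)=1-\exp(-\frac12|v-\frac12w_i|^2)$ is quasi-convex, because $\log(1-p\cdot\ell)$ has Hessian at most $-\frac34I$ for $p\in\Delta^n$. But its predictions outside a bounded set are never optimal.

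## 4. Lower Bounds on Growth

Throughout this section $n\ge3$, and $\ell$ is a coercive quasi-convex unconstrained composite loss. No differentiability is assumed.

### 4.1 Technical Preliminaries

We first find directions along which only one class is heavily penalised. A *frame* for $\ell$ is a list of nonzero vectors $w_1,\dots,w_n\in\mathcal V$ such that $\ell_j$ is bounded on $\mathbb{R}_+w_i$ whenever $j\ne i$.

**Lemma 7** *The loss $\ell$ has a frame.*

**Proof** By Lemma 3, $f=\sum_{j\ne i}\ell_j$ has no minimiser. The closed convex set $\{f\le f(0)\}$ is therefore unbounded, and contains a ray $\mathbb{R}_+w_i$. ∎

Given a frame, let $M$ bound $\ell_j$ on $\mathbb{R}_+w_i$ for all $j\neq i$, and put
$$\bar\ell_i:=(\ell_i-M)_+,\qquad A_i(s):=\bar\ell_i(sw_i)\quad(s\ge0).$$
By Lemma 4, $\bar\ell$ is quasi-convex. It has the following properties.

- The function $\bar\ell_i$ vanishes on the convex cone generated by $\{w_j:j\ne i\}$.
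- It is nonincreasing in each direction $w_j$, $j\neq i$, because its nonempty sublevel sets contain that cone.
- The function $A_i$ is nondecreasing, since it is quasi-convex and minimal at $0$. It tends to infinity by coercivity.

For a nondecreasing $A:\mathbb{R}_+\to\mathbb{R}_+$ that is eventually positive, define, for large $s$,
$$I_A(s):=\int_0^sA(t)\,dt,\qquad \eta_A(s):=\frac{I_A(s)}{sA(s)} .$$
Small values of $\eta_A$ force growth, because
$$\frac{d}{ds}\log I_A(s)=\frac1{s\,\eta_A(s)}\ \text{ almost everywhere},\qquad A(s)\ge\frac{I_A(s)}s . \tag{2}$$

To bound $\eta_{A_i}$ we compare averages over segments. Write $\langle f\rangle_{x,y}:=\int_0^1f(x+t(y-x))\,dt$.

**Lemma 8** *Suppose $f:\mathcal V\to\mathbb{R}_+$ is continuous and quasi-convex, with $f(0)=0$. Suppose $\sum_{j=1}^J\mu_j(y_j-x)=-x$ with all $\mu_j>0$. Then*
$$\langle f\rangle_{x,0}\le\max_jf(y_j)+\frac{\sum_j\mu_j\langle f\rangle_{x,y_j}}{(\sum_j\mu_j)^2}.$$

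**Proof** Put $y_0=0$, and fix a level $a$ with $\max_jf(y_j)\le a<f(x)$. For $j=0,\dots,J$, the set of $t\in[0,1]$ with $f(x+t(y_j-x))>a$ is an interval $[0,\tau_j)$ with $\tau_j>0$.

Let $T=(\sum_{j\ge1}\mu_j/\tau_j)^{-1}$. The point $(1-T)x$ is the convex combination of the points $x+\tau_j(y_j-x)$, $j\geq1$, with weights $T\mu_j/\tau_j$. Hence $f((1-T)x)\le a$, and
$$\tau_0\le T\le\frac{\sum_{j\ge1}\mu_j\tau_j}{(\sum_{j\ge1}\mu_j)^2},$$
where the second step is the Cauchy–Schwarz inequality. Now integrate over $a$. Levels below $\max_jf(y_j)$ contribute at most that amount to $\langle f\rangle_{x,0}$, and levels above $f(x)$ contribute nothing. ∎

The next lemma treats the case in which two partial losses asymptotically separate. As in the Debreu–Koopmans theorem, the behaviour is then that of a convex loss.

**Lemma 9** *Suppose $\inf_{y\ge0}\bar\ell_i(sw_i+yw_j)>0$ for some $i\ne j$ and $s>0$. Then $\Gamma(R)\gtrsim R$.*

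The proof is in Appendix A.1.

**Lemma 10** *Either $\Gamma(R)\gtrsim R$, or any two vectors of the frame are linearly independent and positive rescaling gives $\sum_iw_i=0$.*

**Proof** Since $\dim\mathcal V=n-1$, there are nontrivial relations $\sum_ic_iw_i=0$. Take any one, with its sign chosen so that $S=\{i:c_i>0\}$ is nonempty. Let
$$u=\sum_{i\in S}c_iw_i=\sum_{i\notin S}|c_i|w_i .$$
For each $j$, one of these sums omits $w_j$. Thus $\ell$ is bounded on $\mathbb{R}_+u$, and coercivity gives $u=0$.

Suppose $S\neq[n]$, and pick $i\notin S$ and $j\in S$. Then $-w_j$ is a positive combination of the $w_l$ with $l\in S\setminus\{j\}$. So $\bar\ell_i$ is nonincreasing along both $w_j$ and $-w_j$. Hence $\bar\ell_i(sw_i+yw_j)=A_i(s)$, and Lemma 9 applies.

In the remaining case, every nontrivial relation has $n$ nonzero coefficients of one sign. Since $n\geq3$, this gives both assertions. ∎

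### 4.2 Coercive Losses

The individual $A_i$ may grow irregularly, so we control a product. The argument is in the spirit of the monotonicity formula of Alt, Caffarelli and Friedman (1984).

**Proposition 11** *Suppose $n\ge3$ and $\ell$ is a coercive quasi-convex unconstrained composite loss. Then $\Gamma(R)\gtrsim R^{1-2/n}$.*

**Proof** By Lemma 10 we may assume $\sum_iw_i=0$. Take $s$ so large that every $A_i(s)>0$, and for $i\neq j$ put
$$a_{ij}=\langle\bar\ell_i\rangle_{sw_i,sw_j}\big/A_i(s).$$
The quasi-convex function $\bar\ell_i/A_i(s)+\bar\ell_j/A_j(s)$ equals $1$ at both $sw_i$ and $sw_j$. Therefore $a_{ij}+a_{ji}\le1$.

Since $\sum_{j\ne i}\frac1n(sw_j-sw_i)=-sw_i$, Lemma 8 gives
$$\eta_{A_i}(s)\le\frac n{(n-1)^2}\sum_{j\ne i}a_{ij}.$$
Summing over $i$ yields $\sum_i\eta_{A_i}(s)\le\frac{n^2}{2(n-1)}$. By Cauchy–Schwarz, $\sum_i1/\eta_{A_i}(s)\ge2(n-1)$. It follows from (2) that
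$$s\mapsto s^{-2(n-1)}\prod_{i=1}^nI_{A_i}(s)$$
is eventually nondecreasing. Hence $\prod_iA_i(s)\gtrsim s^{n-2}$, and $\max_iA_i(s)\gtrsim s^{1-2/n}$. ∎

### 4.3 Symmetric Losses and the Softmax Link

Symmetry gives a stronger bound. For three classes it forces square-root growth.

**Proposition 12** *Suppose $n\ge3$ and $\ell$ is a symmetric quasi-convex unconstrained composite loss. Then $\Gamma(R)\gtrsim R^{\sigma_n}$, where $\sigma_n=1/\log_2\frac{2(n-1)}{n-2}$.*

**Proof** By Corollary 6, $\ell$ is coercive. Let $p_t=(t,\frac{1-t}{n-1},\dots,\frac{1-t}{n-1})$. The unique minimiser $\psi(p_t)$ of $p_t\cdot\ell$ is fixed by all permutations of the classes $2,\dots,n$. It is therefore a multiple of $e_1-\mathbb 1/n$.

As $t\downarrow0$ we have $|\psi(p_t)|\to\infty$. The losses $\ell_j(\psi(p_t))$, $j\neq1$, stay bounded, because $p_t\cdot\ell(\psi(p_t))\le p_t\cdot\ell(0)$. By quasi-convexity and symmetry, $w_i=\pm(e_i-\mathbb 1/n)$ is a frame for one common choice of sign. For this frame all the $A_i$ equal one function $A$.

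At $z_j=\frac s2(w_1+w_j)$, $j\neq1$, quasi-convexity gives $\bar\ell_1+\bar\ell_j\le A(s)$, and symmetry gives $\bar\ell_1=\bar\ell_j$. So $\bar\ell_1(z_j)\le A(s)/2$. The average of the points $z_j$ is $\frac{n-2}{2(n-1)}sw_1$, and thus
$$A\Big(\frac{n-2}{2(n-1)}\,s\Big)\le\frac{A(s)}2 .$$
Iterating from any point where $A>0$ proves the claim. ∎

Under the softmax link, losses that blow up at the boundary in the same places as log loss gain nothing from quasi-convexity.

**Corollary 13** *Suppose $n\ge3$ and $\ell$ is a quasi-convex unconstrained composite loss with $\psi^{-1}(v)_i=e^{v_i}/\sum_je^{v_j}$. Suppose that, for every $i$ and along every sequence, $\lambda_i(q)\to\infty$ if and only if $q_i\to0$. Then $\Gamma(R)\gtrsim R$.*

**Proof** The loss is coercive. Let $w_i=\mathbb 1/n-e_i$. On $\mathbb{R}_+w_i$ every class other than $i$ has probability at least $1/n$, so these vectors form a frame. At $sw_i+yw_j$, comparison with a third class gives $q_i\le e^{-s}$ for all $y\ge0$. Lemma 9 therefore applies for large $s$. ∎

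## 5. The Sharp Bound for Regularly Varying Losses

Let $\varphi_n:=\arccos(-\frac1{n-1})$, the angle between two vertices of a centred regular simplex, so that $\gamma_n=(\pi/(2\varphi_n))^2$. The idea of the bound is as follows. Between two frame directions, the limiting loss vector turns through a right angle. Quasi-convexity limits its rate of turning to $\sqrt\gamma$, and the available angle is $\varphi_n$.

A general loss need not respect the Euclidean structure of $\mathcal V$, so we measure angles using supporting hyperplanes. The inequality we need is a form of the reverse triangle inequality of Lorentzian geometry, which we prove directly.

**Lemma 14** *Suppose each point $v$ of a subset of $\mathcal V$ is assigned a vector $\xi_v$ with $\xi_v\cdot v=1$. Put $c(x,y)=\frac12(\xi_x\cdot y+\xi_y\cdot x)$. Suppose three points of the set satisfy $y=sx+tz$ with $s,t>0$. Then for all real $a,b$,*
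$$c(x,y)\le\cos a\ \text{ and }\ c(y,z)\le\cos b\quad\Longrightarrow\quad c(x,z)\le\cos(a+b).$$

**Proof** We have
$$\xi_x\cdot y=s+t\,\xi_x\cdot z,\qquad \xi_z\cdot y=s\,\xi_z\cdot x+t,\qquad s\,\xi_y\cdot x+t\,\xi_y\cdot z=1.$$
Adding these with weights $s,t,1$ gives
$$2st\,c(x,z)=2s\,c(x,y)+2t\,c(y,z)-1-s^2-t^2 .$$
The right side is at most
$$2s\cos a+2t\cos b-1-s^2-t^2=2st\cos(a+b)-|se^{-\mathrm ia}+te^{\mathrm ib}-1|^2 .\qquad∎$$

**Proposition 15** *Suppose $n\ge3$ and $\ell$ is a quasi-convex unconstrained composite loss that is regularly varying with index $\gamma$. Then $\gamma\ge\gamma_n$.*

**Proof** If $\Gamma(R)\gtrsim R$ then $\gamma\ge1$. Otherwise, take a frame as in Lemma 10.

The limit $m$ is continuous and quasi-convex, and $m_i$ vanishes on the cone generated by $\{w_j:j\ne i\}$. Since $m(w_i)\ne0$, we can multiply the components of $m$ by positive constants so that $m(w_i)=e_i$. This preserves quasi-convexity.

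Put $r=1/\gamma$. For $p\in\mathbb{R}^n_+$, the function $h_p=(p\cdot m)^r$ is nonnegative, quasi-convex and positively homogeneous of degree one. It is the gauge of $\{h_p\le1\}$, and hence is convex. For each $v$ with $|m(v)|=1$, choose a subgradient $\xi_v$ of $h_{m(v)}$ at $v$. Homogeneity gives $\xi_v\cdot v=1$ and $\xi_v\cdot y\le h_{m(v)}(y)$ for all $y$. In the notation of Lemma 14,
$$c(x,y)\le\big(m(x)\cdot m(y)\big)^r\qquad\text{whenever }|m(x)|=|m(y)|=1. \tag{3}$$

Because $\sum_jw_j=0$, we have $\sum_{j\ne i}\xi_{w_i}\cdot w_j=-1$ for each $i$. Averaging shows that some pair $i\ne j$ satisfies
$$c(w_i,w_j)\ge-\frac1{n-1}=\cos\varphi_n . \tag{4}$$

For $t\in[0,1]$, let $v(t)$ be the positive multiple of $(1-t)w_i+tw_j$ with $|m(v(t))|=1$. Then
$$m(v(t))=\cos\omega(t)\,e_i+\sin\omega(t)\,e_j,$$
where $\omega$ is continuous, $\omega(0)=0$ and $\omega(1)=\pi/2$. Given an integer $J$, choose $0=t_0<\dots<t_J=1$ with $\omega(t_l)=l\pi/(2J)$, and put $v_l=v(t_l)$.

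Fix $\vartheta$ with $0<\vartheta<\sqrt r\,\pi/2$. For large $J$, (3) and a Taylor expansion give
$$c(v_l,v_{l+1})\le\cos^r\frac{\pi}{2J}\le\cos\frac\vartheta J .$$
For $0<l<J$, the point $v_l$ is a positive combination of $v_0$ and $v_{l+1}$. By Lemma 14 and induction, $c(v_0,v_l)\le\cos(l\vartheta/J)$ for all $l\le J$.

Taking $l=J$ and using (4), we obtain $\cos\varphi_n\le\cos\vartheta$ for every $\vartheta\in(0,\sqrt r\,\pi/2)$. Since $\varphi_n<\pi$, this forces $\sqrt r\,\pi/2\le\varphi_n$, which is the claim. ∎

## 6. Designing Slowly Growing Losses

Quasi-convexity is awkward for design because it is not preserved by sums. We therefore make all the partial losses convex under one common reparametrisation of each line. This is a form of geodesic convexity.

### 6.1 A Sufficient Condition

A *weight* is a continuous function $E:\mathcal V\to(0,\infty)$ that is smooth away from the origin. Dots will denote derivatives along unit-speed lines. We call a smooth function $f$ on an open set *strictly convex with weight $E$* if
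$$\ddot f+2\frac{\dot E}E\dot f>0 \tag{5}$$
along every line, at every nonzero point of the set. The left side equals $E^{-2}\frac{d}{dt}(E^2\dot f)$. For $f=N/E$, condition (5) is equivalent to
$$\mathsf HN-\frac NE\,\mathsf HE\succ0, \tag{6}$$
where $\mathsf H$ is the Hessian on $\mathcal V$.

In this section $w_i$ is the unit vector in direction $\mathbb 1/n-e_i$. These vectors span $\mathcal V$, sum to zero, and satisfy $w_i\cdot w_j=\cos\varphi_n$ for $i\ne j$.

**Proposition 16** *Suppose $\ell:\mathcal V\to\mathbb{R}^n_+$ is smooth and coercive, and all the $\ell_i$ are strictly convex with the same weight $E$. Suppose $\ell_i(tw_j)\to0$ as $t\to\infty$ whenever $i\ne j$. Then $\ell$ is a quasi-convex unconstrained composite loss.*

**Proof** Condition (5) is linear in $f$, so it holds for $f=p\cdot\ell$ with $p\in\Delta^n$. Hence $E^2\dot f$ is strictly increasing along every line. It follows that $f$ is quasi-convex, and that any critical point of $f$ is its unique minimiser.

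Let $i\ne j$. Every set $\{\ell_i\le a\}$ with $a>0$ contains a ray in direction $w_j$. So $\ell_i$ is nonincreasing along every line in that direction. On such a line $E^2\dot\ell_i$ is nonpositive and strictly increasing, and therefore everywhere negative.

The matrix $Q_{ij}(v)=-\nabla\ell_i(v)\cdot w_j$ thus has positive off-diagonal entries and zero row sums. It generates an irreducible Markov chain, which has a unique stationary distribution $q(v)\in\mathring\Delta^n$. Uniqueness and compactness show that $q$ is continuous. Since the $w_j$ span $\mathcal V$, a point $v$ is critical for $p\cdot\ell$ exactly when $p=q(v)$.

For each $p\in\mathring\Delta^n$, coercivity gives a minimiser of $p\cdot\ell$, and it is the only critical point. So $q:\mathcal V\to\mathring\Delta^n$ is a continuous bijection. By invariance of domain it is a homeomorphism. Put $\psi=q^{-1}$. Then $\lambda=\ell\circ\psi$ is continuous and strictly proper. ∎

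### 6.2 Partially Normalised Log Loss

Let $\Phi(v)=\log\sum_je^{v_j}$, and let $N_i=\Phi-v_i$ be log loss with the softmax link. On $\mathcal V$ we have $\sum_iN_i=n\Phi$. Ma et al. (2020) divide $N_i$ by this sum to obtain a bounded loss. Dividing by its $n$th root preserves quasi-convexity.

**Corollary 17** *The loss $\ell_i=(\Phi-v_i)/\Phi^{1/n}$ is a symmetric quasi-convex unconstrained composite loss, with $\Gamma(R)=\Theta(R^{1-1/n})$.*

**Proof** Take $E=\Phi^{1/n}$. Then $\mathsf HE/E\preceq\mathsf H\Phi/(n\Phi)$. Since $0<N_i<n\Phi$ and $\mathsf H\Phi\succ0$, condition (6) holds. Along $w_j$, $j\ne i$, we have $N_i\le\log n$ and $E\to\infty$. Finally, $\sum_i\ell_i=n\Phi^{1-1/n}$ and $\Phi(v)=\Theta(|v|)$ at infinity. Proposition 16 applies. ∎

### 6.3 An Extremal Loss

Fix $n\geq3$, and put
$$k=\frac{\pi}{2\varphi_n},\qquad\alpha=1-k^2=1-\gamma_n,\qquad E(v)=(1+|v|)^\alpha .$$
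Let $\rho_i(v)$ be the angle between $v$ and $w_i$. Define the continuous functions
$$g_i(v)=\frac{|v|\,\big(\cos k\rho_i(v)\big)_+}{E(v)},\qquad g_i(0)=0.$$
Then $g_i$ is positive exactly on the open cone $\{v\neq 0:\rho_i(v)<\varphi_n\}$. In particular it vanishes on $\mathbb{R}_+w_j$ for $j\ne i$.

**Lemma 18** *On $\{g_i>0\}$, the function $g_i$ is smooth and strictly convex with weight $E$.*

**Proof** Write $\rho=\rho_i$, $t=|v|$ and $N=t\cos k\rho$. The function $\cos k\rho$ is smooth at $\rho=0$, because $\cos(k\arccos x)$ is analytic at $x=1$. Its Hessian on the unit sphere has eigenvalue $-k^2\cos k\rho$ along meridians, and $-k\sin k\rho\cot\rho$ in the orthogonal directions, if there are any.

The second eigenvalue is at least the first. For $0<\rho<\pi/2$ this is the inequality $\tan k\rho\le k\tan\rho$. For $\pi/2\le\rho<\varphi_n$ the second eigenvalue is nonnegative. The case $\rho=0$ follows by continuity.

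Let $\Pi$ be the orthogonal projection of $\mathcal V$ onto $v^\perp$. For a function $F$ on the sphere, the Hessian of $tF$ vanishes radially. On $v^\perp$ it is $t^{-1}$ times the sum of $F\,\Pi$ and the spherical Hessian of $F$. Therefore
$$\mathsf HN\succeq\frac{\alpha N}{t^2}\Pi,\qquad\text{while}\qquad\frac{\mathsf HE}E=\frac{\alpha}{t(1+t)}\Pi-\frac{\alpha(1-\alpha)}{(1+t)^2}(I-\Pi).$$
As $N>0$ and $0<\alpha<1$, condition (6) follows. ∎

The $g_i$ have the desired growth, but they have kinks and flat regions. We repair them where they are small.

**Lemma 19** *Let $U_i=\{g_i<5\}$. There are constants $C,K>0$, independent of $i$, such that*
$$h_i(v)=\Big(C-v\cdot w_i-\tfrac1n\sqrt{1+|v|^2}\Big)^{-K}$$
*is smooth on $U_i$, takes values in $(0,1]$ there, and is strictly convex with weight $E$ there. Moreover, $h_i(tw_j)\to0$ as $t\to\infty$ for $j\ne i$.*

The proof is in Appendix A.2.

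**Proposition 20** *For every $n\ge3$ there is a smooth, symmetric, quasi-convex unconstrained composite loss that is regularly varying with index $\gamma_n$ and has $\Gamma(R)=\Theta(R^{\gamma_n})$.*

**Proof** We use the standard regularised maximum. Take a smooth convex $\chi$ with $\chi(x)=|x|$ for $|x|\ge1$, and put
$$\mu(a,b)=\tfrac12\big(a+b+\chi(a-b)\big).$$
This function is convex, and its partial derivatives are nonnegative and sum to one. By the chain rule, it preserves (5). It is at least $\max\{a,b\}$, with equality when $|a-b|\ge1$. Define
$$\ell_i=\begin{cases}\mu(h_i,\ g_i-2)&\text{on }\{g_i<5\},\\ g_i-2&\text{on }\{g_i>4\}.\end{cases}$$
The two formulae agree on the overlap, and $\ell_i=h_i$ on $\{g_i<1\}$.

The open sets $\{g_i<1\}$, $\{0<g_i<5\}$ and $\{g_i>4\}$ cover $\mathcal V$. By Lemmas 18 and 19, on each of them $\ell_i$ is smooth, positive and strictly convex with weight $E$. Also $\ell_i(tw_j)=h_i(tw_j)\to0$ for $j\neq i$.

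The difference $\ell_i-g_i$ is bounded. Hence, locally uniformly,
$$R^{-\gamma_n}\ell_i(Rv)\longrightarrow|v|^{\gamma_n}\big(\cos k\rho_i(v)\big)_+ .$$
Every $v\ne0$ makes an acute angle with some $w_i$, so the limit vector is nonzero. Thus $\ell$ is coercive and regularly varying, with the stated growth. The construction commutes with permutations, and Proposition 16 completes the proof. ∎

## 7. Conclusions

For binary composite losses, quasi-convexity places no restriction on growth. With more classes, it imposes much of the growth that convexity does. For quasi-convex unconstrained composite losses with $n\ge3$, we have shown the following.

- No such loss is bounded (Proposition 5).
- Coercive losses grow at least like $R^{1-2/n}$, and symmetric ones at least like $R^{\sigma_n}$ (Propositions 11 and 12).
- The least index of a regularly varying loss is exactly $\gamma_n$, and a smooth symmetric loss attains it (Propositions 15 and 20).

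Two questions remain open. First, we have not determined the exact exponent without regular variation. For symmetric losses its infimum lies between $\sigma_n$ and $\gamma_n$, which for three classes means between $1/2$ and $9/16$. Second, for losses that are neither symmetric nor coercive, we have proved unboundedness but no rate.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 9

Put $B(s)=\inf_{y\ge0}\bar\ell_i(sw_i+yw_j)$. Each function under the infimum is nonnegative, quasi-convex in $s$, and zero at $s=0$. So $B$ is nondecreasing on $\mathbb{R}_+$. By hypothesis it is eventually positive.

Fix $s$ with $B(s)>0$, fix $y\ge0$, and put $z=sw_i+yw_j$. For large $t$, the quasi-convex function $\bar\ell_i/\bar\ell_i(z)+\bar\ell_j/A_j(t)$ is at most $1+\bar\ell_j(z)/A_j(t)$ on the segment $[tw_j,z]$. By the definition of $B$, the average of $\bar\ell_i$ on this segment is at least $I_B(s)/s$. Since $A_j(t)\to\infty$,
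$$\frac{I_B(s)}{s\,\bar\ell_i(z)}+\limsup_{t\to\infty}\frac{\langle\bar\ell_j\rangle_{tw_j,z}}{A_j(t)}\le1 . \tag{7}$$

For $L>0$, apply Lemma 8 to $\bar\ell_j$ with
$$x=tw_j,\qquad y_1=z,\qquad y_2=-Lz,\qquad(\mu_1,\mu_2)=\Big(\frac L{L+1},\frac1{L+1}\Big).$$
For large $t$ we have $\bar\ell_j\le A_j(t)$ on $[x,y_2]$. Hence, as $t\to\infty$,
$$\eta_{A_j}(t)\le o(1)+\frac{\langle\bar\ell_j\rangle_{tw_j,z}}{A_j(t)}+\frac1{L+1}.$$
Substitute this in (7), let $L\to\infty$, and then choose $y$ so that $\bar\ell_i(z)$ approaches $B(s)$. We obtain
$$\eta_B(s)+\limsup_{t\to\infty}\eta_{A_j}(t)\le1 .$$

If the upper limit is less than $\frac12$, then (2) gives $A_j(t)\gtrsim t$. Otherwise $\eta_B(s)\le\frac12$ for all large $s$, and (2) gives $A_i(s)\ge B(s)\gtrsim s$. In both cases $\Gamma(R)\gtrsim R$. ∎

### A.2 Proof of Lemma 19

By symmetry we may fix $i$. On $U_i$ we have $(\cos k\rho_i)_+\le5E(v)/|v|$, which tends to zero at infinity. Therefore
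$$\limsup_{v\in U_i,\ |v|\to\infty}\frac{v\cdot w_i}{|v|}\le-\frac1{n-1}. \tag{8}$$
Put $D=\sqrt{1+|v|^2}$ and $z=C-v\cdot w_i-D/n$. By (8), we can choose $C>0$ so that $z\ge1$ on $U_i$. We also have $z\le(C+1)D$, and $z(tw_j)\to\infty$ for $j\ne i$. It remains to verify (5) for $h_i=z^{-K}$.

Along a line with unit direction $u$,
$$\dot D=\frac{v\cdot u}D,\qquad\dot z=-u\cdot w_i-\frac{\dot D}n,\qquad-D\ddot z=\frac{1-\dot D^2}n .$$
We claim that
$$\delta:=\inf_{v\in U_i,\ |u|=1}\Big(\frac{1-\dot D^2}n+\dot z^2\Big)>0 .$$
Suppose the expression tends to zero along a sequence. Since $1-\dot D^2\ge D^{-2}$, we have $|v|\to\infty$. After changing the sign of $u$ where necessary, $\dot D\to1$ and $u-v/|v|\to0$. Then (8) gives $\liminf\dot z\ge\frac1{n-1}-\frac1n>0$, a contradiction.

For $v\ne0$ we have $|\dot E/E|\le1/(1+|v|)\le1/D$. Put $K'=\frac{K+1}{C+1}-1$, and take $K$ large enough that $K'>1/\delta$. Then
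$$\frac{Dz^{K+1}}K\Big(\ddot h_i+2\frac{\dot E}E\dot h_i\Big)=-D\ddot z+(K+1)\frac Dz\dot z^2-2D\frac{\dot E}E\dot z\ \ge\ \delta+K'\dot z^2-2|\dot z|\ \ge\ \delta-\frac1{K'}>0 .\qquad∎$$

## References

H. W. Alt, L. A. Caffarelli, and A. Friedman. Variational problems with two phases and their free boundaries. *Transactions of the American Mathematical Society*, 282:431–461, 1984.

E. Amid, M. K. Warmuth, R. Anil, and T. Koren. Robust bi-tempered logistic loss based on Bregman divergences. In *Advances in Neural Information Processing Systems*, 2019.

Ç. Ararat, B. Bilir, and E. Mastrogiacomo. Decomposable sums and their implications on naturally quasiconvex risk measures. arXiv:2201.05686, 2022.

J.-P. Crouzeix and P. O. Lindberg. Additively decomposed quasiconvex functions. *Mathematical Programming*, 35:42–57, 1986.

G. Debreu and T. C. Koopmans. Additively decomposed quasiconvex functions. *Mathematical Programming*, 24:1–38, 1982.

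D. Kuroiwa. Convexity for set-valued maps. *Applied Mathematics Letters*, 9(2):97–101, 1996.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

X. Ma, H. Huang, Y. Wang, S. Romano, S. Erfani, and J. Bailey. Normalized loss functions for deep learning with noisy labels. In *International Conference on Machine Learning*, 2020.

H. Masnadi-Shirazi and N. Vasconcelos. On the design of loss functions for classification: theory, robustness to outliers, and SavageBoost. In *Advances in Neural Information Processing Systems*, 2008.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

T. Sypherd, M. Diaz, J. K. Cava, G. Dasarathy, P. Kairouz, and L. Sankar. A tunable loss function for robust classification: calibration, landscape, and generalization. *IEEE Transactions on Information Theory*, 68, 2022.

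T. Tanaka. Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions. *Journal of Optimization Theory and Applications*, 81:355–377, 1994.

R. C. Williamson, E. Vernet, and M. D. Reid. Composite multiclass losses. *Journal of Machine Learning Research*, 17:1–52, 2016.
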